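\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\prob}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{Asymptotic Normality of the Extended Bregman Mutual Information for Arbitrary Densities under Minimal Bandwidth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the null distribution of the kernel estimate of mutual information (MI) based on an extended Bregman divergence in the two-sample problem. Pyne (2026) states a normal limit for twice differentiable densities on the line and bandwidths with $nh^{2}\to\infty$ and $nh^{4}\to0$. For the power divergence family, which contains Shannon's MI, that statement also needs a bounded support. We show that the power divergence statistic, standardized by its permutation mean and variance, is asymptotically normal for \emph{every} density on $\R^{d}$ whenever $h\to0$ and $n^{2}h^{d}\to\infty$. For the S-divergence family and square integrable densities, $n^{2}h^{d}\to\infty$ is necessary and sufficient. General generators are also treated, with no smoothness or tail condition on the density. We then turn to nonrandom normalization. For smooth Bregman generators and H\"older densities on the line, the classical centring is valid when $nh^{3/2}\to\infty$, and this threshold is sharp. For other generators we show that it can fail under the conditions assumed earlier, and we give a correct centring.
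\end{abstract}

\noindent\textbf{Keywords:} Extended Bregman Divergence, Mutual Information, Nonparametric Two-Sample Test, Permutation Central Limit Theorem, Unbounded Support

\section{Introduction}

Distances between a density estimate and a reference density have long served as test statistics. Their asymptotic theory began with quadratic distances, through the work of Bickel \& Rosenblatt (1973) \cite{BR} and Hall (1984) \cite{Hall}. It was carried to two samples by Anderson et al.\ (1994) \cite{AHT}. A quadratic distance is a degenerate U-statistic apart from its diagonal, so it needs few assumptions. For instance, Li \& Yuan (2019) \cite{LY} obtain a normal limit for the Gaussian kernel two-sample statistic over Sobolev densities when, in our notation, $h\to0$ and $n^{2}h^{d}\to\infty$. For the $L_{1}$ error of a kernel estimate, Gin\'e et al.\ (2003) \cite{GMZ} prove a central limit theorem with no condition on the density. See Morris (1975) \cite{Morris} and Biau \& Gy\"orfi (2005) \cite{BG} for statistics built on partitions.

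Most divergences of robust inference are not quadratic. Examples are the power divergence (PD) of Cressie \& Read (1984) \cite{CR}, the density power divergence (DPD) of Basu et al.\ (1998) \cite{BHHJ} and the S-divergence of Ghosh et al.\ (2017) \cite{GHMBP}. All belong to the generalized S-Bregman (GSB) family of Basak \& Basu (2022) \cite{BB}, which is part of the class of extended Bregman divergences. The null distribution of a kernel estimate of such a divergence is usually found by a Taylor expansion to a quadratic form, as in Hong \& White (2005) \cite{HW} and Fernandes \& N\'eri (2010) \cite{FN}. The expansion needs many observations in each kernel window, and so it breaks down in the tails. Sreekumar et al.\ (2022) \cite{SGK} derive limit laws for $f$-divergences under a fixed amount of Gaussian smoothing. Ribero et al.\ (2026) \cite{RSG} and English et al.\ (2026) \cite{EFS} calibrate related divergence tests by permutation and study their power.

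Two-sample tests based on mutual information (MI) were proposed by Guha \& Chothia (2014) \cite{GC}. They were extended to $\phi$-divergences by Guha et al.\ (2021) \cite{GBG} and to extended Bregman divergences by Pyne (2026) \cite{Pyne}. The last paper is the closest to ours. Its Theorem 3.1 states that, under the null hypothesis, the estimated MI satisfies
\begin{align}\label{old}
nh^{1/2}\sigma_{\phi}^{-1}\Big(\hI-\frac{\mu_{\phi}}{nh}\Big)\law\mathcal N(0,1),
\end{align}
with the constants in (\ref{musigma}) below. It assumes univariate data, a density with two bounded derivatives, a generator with four suitably bounded derivatives, $\mu_\phi,\sigma_\phi<\infty$, $nh^{2}\to\infty$ and $nh^{4}\to0$. The condition $nh^4\to0$ excludes the usual choice $h\asymp n^{-1/5}$. For the PD family, $\mu_\phi<\infty$ excludes even normal data, a difficulty which is stressed in \cite{Pyne}.

In this paper, we prove asymptotic normality without expanding the statistic. We use only that its integrand is local, nonnegative and comparable to a quadratic form. Our contributions are the following.

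\begin{itemize}
\item[(a)] We prove a central limit theorem for the permutation distribution of $\hI$, for deterministic pooled samples in $\R^{d}$ (Theorem \ref{thm:perm}).
\item[(b)] For the PD family with $\lambda>-1$, we obtain asymptotic normality for every density whenever $h\to0$ and $n^{2}h^{d}\to\infty$. For the S-divergence family and square integrable densities, the last condition is necessary and sufficient. For general generators, two derivatives and a growth condition suffice (Theorem \ref{thm:main}).
\item[(c)] We obtain a limit with nonrandom centring and variance $\sigma_\phi^2$, without smoothness of the density and without assuming $\mu_{\phi}<\infty$ (Theorem \ref{thm:det}).
\item[(d)] For smooth Bregman generators, we prove (\ref{old}) itself under $nh^{3/2}\to\infty$ and show that this is sharp (Theorem \ref{thm:bias}). We also show that (\ref{old}) does not hold in the generality stated in \cite{Pyne}, so some change of centring is unavoidable (Example \ref{ex}).
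\end{itemize}

Section \ref{sec:mi} introduces the divergences, the estimate and the assumptions. Subsections \ref{sub:perm}, \ref{sub:main} and \ref{sub:det} treat, in turn, fixed pooled samples, random samples and nonrandom normalization. Section \ref{sec:conc} concludes. All proofs are collected in the Appendix.

\section{Generalized Mutual Information in the Two-Sample Set-up}\label{sec:mi}

\subsection{The Class of Divergences}

For a convex generator $\phi$ and an index $k>0$, the extended Bregman divergence is $\int\psi(g,f)$, where
\[
\psi(a,b)=\phi(a^{k})-\phi(b^{k})-(a^{k}-b^{k})\phi'(b^{k}),\qquad a\ge0,\ b>0.
\]
We always take $\phi$ continuous on $[0,\infty)$, with a positive continuous second derivative on $(0,\infty)$. Taylor's formula and a change of variable give
\begin{align}\label{psi}
\psi(a,b)=\frac1k\int_{b}^{a}\Big\{\Big(\frac as\Big)^{k}-1\Big\}\rho(s)\,ds,
\qquad \rho(s):=k^{2}s^{2k-1}\phi''(s^{k}).
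\end{align}

Put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The GSB divergence has $k=A>0$ and $\phi(t)=e^{\beta t}+t^{1+B/A}/B$, with $B=0$ understood as a limit of $\psi$. Hence
\[
\rho(t)=A^{2}\beta^{2}t^{2A-1}e^{\beta t^{A}}+(1+\alpha)t^{\alpha}.
\]
By an \emph{S-divergence} we mean the case $\beta=0$, $0\le\alpha\le1$, $A>0$. It contains the PD ($\alpha=0$, $\lambda>-1$), the DPD ($\lambda=0$) and the S-Hellinger distance ($\lambda=-1/2$). The restriction $A>0$ is natural, since $\psi(0,b)=\infty$ otherwise. The choice $\alpha=-1$, $\lambda=0$, $\beta\ne0$ gives a multiple of the Bregman exponential divergence (BED).

\subsection{Nonparametric Estimation}

Let $Y_{1},\ldots,Y_{n}\in\R^{d}$ be the pooled sample, and let $X_{i}\in\{0,1\}$ record the sample from which $Y_i$ comes. The two sample sizes are $n_{0}$ and $n_{1}$. Write $p=p_{1}=n_{1}/n$ and $q=p_{0}=n_{0}/n$. Under the null hypothesis $\mathbb H$, the $Y_{i}$ are independent with a common density $f$. For a kernel $K$ and a bandwidth $h=h_{n}$, put $\ell=nh^{d}$ and
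\begin{gather*}
\hf(x,y)=\frac1\ell\sum_{i=1}^{n}K\Big(\frac{Y_{i}-y}{h}\Big)\mathbf 1\{X_{i}=x\},\qquad \hf(y)=\hf(0,y)+\hf(1,y),\\
\hI=\sum_{x=0}^{1}\int_{\hf>0}\psi\big(\hf(x,y),\,p_{x}\hf(y)\big)\,dy.
\end{gather*}
We shall use the following assumptions.

\begin{description}
\item[(B1)] There are $c_\rho\ge1$ and $\kappa\ge0$ such that $c_\rho^{-1}\le\rho(t)/\rho(s)\le c_\rho(t/s)^{\kappa}$ for $0<s\le t$.
\item[(B1$'$)] The inequalities in (B1) hold for $0<s\le t\le1$.
\item[(B2)] $K$ is a bounded probability density which vanishes outside $[-1,1]^{d}$.
\item[(B3)] $\eta\le p\le1-\eta$ for a constant $\eta>0$.
\item[(B4)] $h\to0$ as $n\to\infty$.
\end{description}

Every S-divergence satisfies (B1) with $\kappa=\alpha$. A GSB divergence with $\beta\ne0$ satisfies (B1$'$) if $A\ge1/2$ and either $\alpha\ge0$ or $\alpha=-1$. These cases include the BED and all tuning parameters in the simulations of \cite{Pyne}. In (B2), any bounded support can be brought inside the cube by rescaling, and symmetry is not needed.

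For $t>0$ and $-pt\le v\le qt$, define $H(t,v)=\psi(pt+v,pt)+\psi(qt-v,qt)$, and set $H(0,0)=0$. The next bound takes the place of the Taylor expansion. It holds however few observations lie in a kernel window.

\begin{Lemma}\label{lem:H}
Under (B1) and (B3), there are constants $0<c<C$ such that
\[
c\,\rho(t)v^{2}/t\le H(t,v)\le C\rho(t)v^{2}/t\quad\mbox{for all } t>0,\ -pt\le v\le qt.
\]
\end{Lemma}

\section{Asymptotic Normality of the Two-sample Statistic}

\subsection{The Permutation Distribution for a Fixed Pooled Sample}\label{sub:perm}

Put $z_{i}=Y_{i}/h$, $\xi_{i}=X_{i}-p$, $K_{i}(u)=K(z_{i}-u)$ and
\[
S(u)=\sum_{i}K_{i}(u),\qquad D(u)=\sum_{i}K_{i}(u)\xi_{i},\qquad w(u)=\ell H\big(S(u)/\ell,D(u)/\ell\big).
\]
By the substitution $y=hu$ and Lemma \ref{lem:H},
\begin{align}\label{W}
W:=n\hI=\int w(u)\,du,\qquad c\,\rho(S/\ell)\frac{D^{2}}{S}\le w\le C\rho(S/\ell)\frac{D^{2}}{S}.
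\end{align}
All such expressions are read as $0$ where $S=0$.

Fix the points and the number $p$, and regard $W$ as a function of $(X_{1},\ldots,X_{n})\in\{0,1\}^{n}$. Under $\Pp^{*}$ the labels are independent Bernoulli$(p)$ variables. The permutation law is $\Pp^{\circ}=\Pp^{*}(\,\cdot\mid\sum_i\xi_{i}=0)$. Define
\[
m_{n}=\E^{\circ}\hI,\qquad s_{n}^{2}=\Var^{\circ}\hI,\qquad \widehat T=\frac{\hI-m_{n}}{s_{n}},\qquad
\Delta_{n}=\sup_{t}\big|\Pp^{\circ}\{\widehat T\le t\}-\Phi(t)\big|,
\]
where $0/0=0$ and $\Phi$ is the standard normal distribution function. Both $m_n$ and $s_n$ are functions of the unordered pooled sample. Under $\mathbb H$, the conditional law of $\widehat T$ given that sample is its law under $\Pp^{\circ}$.

Let $|\cdot|$ be the maximum norm. For $j\in\mathbb Z^{d}$ define the cell $Q_{j}=j+[0,1)^{d}$ and the group $G_{j}=\{i:z_{i}\in Q_{j}\}$. Let $N_{j}=\#G_{j}$ and $N_{\max}=\max_{j}N_{j}$. We write $Q_{j}^{r}$ and $G_{j}^{r}$ for the unions of $Q_{j'}$ and of $G_{j'}$ over $|j'-j|\le r$. Note that $w(u)$ depends only on the labels in $G_{j}^{1}$ when $u\in Q_{j}$. Finally, put
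\[
\omega=\rho(S/\ell)\frac{\sum_{i}K_{i}^{2}}{S},\qquad a_n=\max_{j}\int_{Q_{j}}\omega(u)\,du,\qquad
\tau_n^{2}=\min_{b\in\R}\Var^{*}\Big(W-b\sum_{i}\xi_{i}\Big).
\]

\begin{Lemma}\label{lem:dec}
Under (B1)--(B3), every pooled sample admits a decomposition
\[
W-\E^{*}W=\sum_{j}U_{j}+\sum_{i}b_{i}\xi_{i},
\]
where $U_{j}$ depends only on the labels in $G_{j}^{2}$. Under $\Pp^{*}$ the $U_j$ are centred, mutually orthogonal and orthogonal to every $\xi_{i}$. Moreover,
\begin{align}\label{four}
|b_{i}|\le Ca_n,\qquad \E^{*}U_{j}^{2}\le Ca_n^{2},\qquad \sum_{j}\E^{*}U_{j}^{4}\le Ca_n^{2}\sum_{j}\E^{*}U_{j}^{2},
\end{align}
where $C$ depends only on $d,k,c_\rho,\kappa,\eta$ and $\|K\|_{\infty}$.
\end{Lemma}

The last inequality is the main step. It bounds the fourth moments by the \emph{actual} variance, even if very many cells have a very small variance. For this reason we never need to know how much the tails of $f$ contribute.

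\begin{Theorem}\label{thm:perm}
Suppose (B1)--(B3) hold. Take any deterministic sequences of pooled samples and bandwidths with $a_n/\tau_n\to0$ and $N_{\max}/n\to0$. Then
\[
\Delta_{n}\longrightarrow0,\qquad \frac{nm_{n}-\E^{*}W}{\tau_n}\longrightarrow0,\qquad \frac{ns_{n}}{\tau_n}\longrightarrow1.
\]
\end{Theorem}

For the PD family $\rho\equiv1$ and $a_n\le\|K\|_{\infty}$, so the first hypothesis holds as soon as $\tau_n\to\infty$.

\subsection{Asymptotic Normality Under Independence}\label{sub:main}

To apply Theorem \ref{thm:perm} we need only a lower bound on $\tau_n$, and the bulk of the distribution provides one.

\begin{Lemma}\label{lem:low}
Suppose (B1)--(B3) hold.
\begin{itemize}
\item[(a)] For each $M\ge1$ there are an integer $N_{*}$ and $c>0$ such that $\tau_n^{2}\ge c\sum\rho(N_{j}/\ell)^{2}$. The sum is over the cells with $N_{j}\ge N_{*}$ and $\#G_{j}^{2}\le MN_{j}$.
\item[(b)] For an S-divergence there are $\delta,c>0$ such that $\tau_n^{2}\ge c\,\ell^{-2\alpha}\Pi_n$. Here $\Pi_n$ is the number of cells with $G_{j}=G_{j}^{2}=\{i,i'\}$, where $i\ne i'$ and $|z_{i}-z_{i'}|\le\delta$.
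\end{itemize}
\end{Lemma}

We can now state our main result.

\begin{Theorem}\label{thm:main}
Suppose (B2)--(B4) and $\mathbb H$ hold. Then $\Delta_{n}\prob0$, and hence
\[
\widehat T\law\mathcal N(0,1)\quad\mbox{as } n\to\infty,
\]
in each of the following cases.
\begin{itemize}
\item[(i)] (B1) holds, $\liminf nh^{d}>0$, and $\int f^{\max\{1,2\kappa\}}<\infty$.
\item[(ii)] The divergence is an S-divergence, $n^{2}h^{d}\to\infty$, and either $\alpha=0$ or $\int f^{2}<\infty$.
\item[(iii)] (B1$'$) holds, $f$ is bounded, and $\liminf nh^{d}/\log n>0$.
\end{itemize}
Conversely, let $\int f^{2}<\infty$ and let $n^{2}h^{d}$ be bounded along a subsequence. Along it, with probability bounded away from zero, $\hI$ takes the same nonrandom value under all permutations of the labels. Then neither $\widehat T$ nor any nonrandom standardization of $\hI$ converges to $\mathcal N(0,1)$.
\end{Theorem}

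In the corollaries below, (B2)--(B4) and $\mathbb H$ are in force.

\begin{Corollary}
(Power divergence family) For every $\lambda>-1$ and every density on $\R^{d}$, $\widehat T\law\mathcal N(0,1)$ if $n^{2}h^{d}\to\infty$. This includes Shannon's MI, the Hellinger distance and Pearson's $\chi^{2}$.
\end{Corollary}

\begin{Corollary}
(S-divergence, S-Hellinger, DPD) If $\int f^{2}<\infty$, then $\widehat T\law\mathcal N(0,1)$ if and only if $n^{2}h^{d}\to\infty$. If $\alpha\le1/2$ and $\liminf nh^{d}>0$, the limit holds for every density.
\end{Corollary}

\begin{Remark}
One need not compute $m_{n}$ and $s_{n}$. Fix $\nu\ge2$ and evaluate $\hI$ at $\nu$ independent random permutations of the labels. Let $\bar I$ and $\bar s^{2}$ be the mean and the unbiased sample variance of these values. Under $\mathbb H$, they and $\hI$ are conditionally independent with the same permutation law. So in cases (i)--(iii), $(\hI-\bar I)/(\bar s\sqrt{1+1/\nu})$ converges to Student's $t_{\nu-1}$ law.
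\end{Remark}

\begin{Remark}
Cases (i) and (iii) remain true for a bandwidth $\widehat h$ which is a symmetric function of the pooled sample, provided $\Pp\{ch\le\widehat h\le h\}\to1$ for some $c>0$ and an admissible sequence $h$. Indeed, this amounts to using $h$ with the kernel $\theta^{-d}K(\cdot/\theta)$, $\theta=\widehat h/h$, and the constants in those proofs depend on a kernel satisfying (B2) only through its supremum. In particular, the rule $1.06\,sd(Y)n^{-1/5}$ used in \cite{Pyne} is covered when $Y$ has finite variance.
\end{Remark}

\subsection{Nonrandom Centring and Scaling}\label{sub:det}

Put $\bar\rho(t)=q\rho(pt)+p\rho(qt)$. The constants of \cite{Pyne}, evaluated at the sample proportions, are
\begin{align}\label{musigma}
\mu_{\phi}=\frac12\int K^{2}\int_{f>0}\bar\rho(f),\qquad
\sigma_{\phi}^{2}=\frac12\int\Big(\int K(z)K(z+v)\,dz\Big)^{2}dv\int_{f>0}\bar\rho(f)^{2}.
\end{align}
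Let $f_{h}=\E\hf$. The next assumption keeps the tails from affecting the asymptotic variance.

\begin{description}
\item[(B5)] $f$ is bounded. For some $\gamma\in[0,1/2]$, we have $\rho(t)\le Ct^{\gamma}$ on $(0,1]$ and $f_{h}^{2\gamma}\to f^{2\gamma}$ in $L_{1}(\R^d)$, where $0^{0}=0$.
\end{description}

The convergence in (B5) is automatic if $\gamma=1/2$. For $\gamma>0$ it holds if $\int\sup_{|z-y|\le1}f(z)^{2\gamma}dy<\infty$. For $\gamma=0$ it holds if $\{f>0\}$ is bounded and its boundary has measure zero. Define the finite nonrandom number $\mu_{n}=h^{d}\,\E(\E^{*}W)$.

\begin{Theorem}\label{thm:det}
Suppose (B1)--(B5) and $\mathbb H$ hold, and $nh^{d}\to\infty$. Then $nh^{d/2}s_{n}/\sigma_{\phi}\prob1$ and
\[
nh^{d/2}\sigma_{\phi}^{-1}\Big(\hI-\frac{\mu_{n}}{nh^{d}}\Big)\law\mathcal N(0,1).
\]
Thus $\mu_{n}$ may be replaced by $\mu_{\phi}$ if and only if $\mu_{n}-\mu_{\phi}=o(h^{d/2})$.
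\end{Theorem}

This applies, for example, to Cauchy data and the DPD with $\alpha=1/2$, where $\mu_{\phi}=\infty$. Next we evaluate the error of the classical centring on the line.

\begin{Theorem}\label{thm:bias}
Let $d=1$. Suppose (B2)--(B4) and $\mathbb H$ hold, and $\liminf nh/\log n>0$. In each case below, there are nonrandom numbers $\mathcal B_{n}$ of the stated form such that
\[
nh^{1/2}\sigma_{\phi}^{-1}\Big(\hI-\frac{\mu_{\phi}+\mathcal B_{n}}{nh}\Big)\law\mathcal N(0,1).
\]
\begin{itemize}
\item[(a)] Let $k=1$, $\phi\in C^{4}[0,\infty)$ and $\phi''(0)>0$. Let $f$ be uniformly H\"older continuous with an exponent greater than $1/2$. Then $\mathcal B_{n}=(b_{\phi}+o(1))/(nh)+o(h^{1/2})$, where
\[
b_{\phi}=pq\sum_{x=0}^{1}(1+p_{x})\Big\{\frac16\int K^{3}\int f\phi'''(p_{x}f)+\frac{p_{x}}8\Big(\int K^{2}\Big)^{2}\int f^{2}\phi''''(p_{x}f)\Big\}.
\]
\item[(b)] Let $0<\alpha\le1$ and $\rho\in C^{2}(0,\infty)$. Suppose that $\rho(t)\ge ct^{\alpha}$ and $|\rho^{(r)}(t)|\le Ct^{\alpha-r}$ on $(0,1]$ for $r=0,1,2$. Let $\log f$ be Lipschitz on $\R$ and $\int f^{\alpha}<\infty$. Then
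\[
\mathcal B_{n}=-\frac12\int K^{2}\int_{\ell f<1}\bar\rho(f)+O\Big(h+\ell^{-\alpha}\int\min\{\ell f,(\ell f)^{\alpha-1}\}\Big).
\]
\end{itemize}
\end{Theorem}

\begin{Corollary}
(Smooth Bregman generators, BED) In case (a), the limit (\ref{old}) holds if $nh^{3/2}\to\infty$. For the BED with $\beta>0$, $b_{\phi}$ is positive and bounded away from zero, so (\ref{old}) holds if and only if $nh^{3/2}\to\infty$.
\end{Corollary}

\begin{Example}\label{ex}
(Failure of the classical centring) Take $k=3/4$ and either $\phi(t)=t^{2}$ or $\phi(t)=e^{-t}$. The first is a multiple of the S-Hellinger distance with $\alpha=1/2$. The second is a GSB divergence, and all its derivatives are bounded by the integrable function $e^{-t}$ on $[0,\infty)$. Let $K$ be symmetric, $nh^{2}\to\infty$, $nh^{4}\to0$, and
\[
f(y)\propto(e+y^{2})^{-1}\{\log(e+y^{2})\}^{-4}.
\]
This density is smooth with bounded derivatives, and $\mu_{\phi},\sigma_{\phi}$ are finite and positive. So the hypotheses of \cite[Theorem 3.1]{Pyne} hold, for $\phi(t)=e^{-t}$ even in their most literal reading.

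Case (b) applies with $\alpha=1/2$. Here $\{\ell f<1\}=\{|y|>y_{\ell}\}$ with $y_{\ell}\asymp\ell^{1/2}/\log^{2}\ell$. The first term of $\mathcal B_n$ is negative and of exact order $\int_{y_{\ell}}^{\infty}dy/(y\log^{2}y)\asymp1/\log\ell$. The error term is $O(h+\ell^{-1/2}y_{\ell})=O(1/\log^{2}\ell)$. Therefore $h^{-1/2}\mathcal B_{n}\to-\infty$, and the left side of (\ref{old}) tends to $-\infty$ in probability. The reason is that $\mu_\phi$ counts a region which contains too few observations.
\end{Example}

If the labels are drawn independently with a fixed probability, these results apply after conditioning on them. In Theorem \ref{thm:bias}, $\mu_\phi$ is Lipschitz in $p$. Evaluating it at that probability instead of $n_1/n$ changes it by $O_{\Pp}(n^{-1/2})=o_\Pp(h^{1/2})$, which does not affect the conclusions.

\section{Concluding Remarks}\label{sec:conc}

The normal limit of the estimated MI does not depend on smoothness or on the support of the density. These properties matter only for the formulas used to centre and scale it. With the permutation mean and variance, the PD statistic has a normal limit for all densities, down to the bandwidths at which the kernel windows of a square integrable density stop overlapping.

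Our results concern the null hypothesis and nonnegative kernels of bounded support, and they give no rate of convergence. They do not cover generators for which $\rho$ is unbounded near zero, such as the GSB members with $\beta\neq0$ and $A<1/2$, or with $-1<\alpha<0$.

\section{Appendix}

The letters $c,C$ denote positive constants which do not depend on $n$ or on the sample, and which may change from line to line.

\subsection*{Auxiliary facts}

\begin{description}
\item[(F1)] For $r\ge2$ and $v_{i}$ in an $L_{2}$ space, $\E^{*}\|\sum\xi_{i}v_{i}\|^{r}\le C_{r}(\sum\|v_{i}\|^{2})^{r/2}$. This follows from the Marcinkiewicz--Zygmund and Minkowski inequalities.

\item[(F2)] (Ross (2011) \cite{Ross}, Section 3.2.) Let the centred variables $\zeta_{i}$ have a dependency graph of bounded degree, and let $\sigma^{2}=\Var\sum\zeta_{i}>0$. The Wasserstein distance of $\sigma^{-1}\sum\zeta_{i}$ from $\mathcal N(0,1)$ is at most $C\{\sigma^{-3}\sum\E|\zeta_{i}|^{3}+\sigma^{-2}(\sum\E\zeta_{i}^{4})^{1/2}\}$, where $C$ depends only on the degree.

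\item[(F3)] Let $E,E'\subset\R^d$ be disjoint, with probabilities $\pi,\pi'\le1/2$ under the law of $z_1$. Under $\mathbb H$, if $F$ is a function of the points in $E$ and $F'$ is a function of those in $E'$, then
\[
|\Cov(F,F')|\le2(\pi\pi'\Var F\,\Var F')^{1/2}.
\]
For one observation we may subtract constants so that $F,F'$ vanish outside $E,E'$. Then $\Cov(F,F')=-\E F\,\E F'$. Also $(\E F)^{2}\le\pi\E F^{2}$, so $(\E F)^{2}\le2\pi\Var F$, and similarly for $F'$. The general case follows from the theorem of Witsenhausen (1975) \cite{Wit} that $n$ independent copies of a pair of random elements have the same maximal correlation as a single pair.

\item[(F4)] (Arratia et al.\ (1989) \cite{AGG}, Theorem 1.) Let $N=\sum\zeta_{i}$ be a sum of indicators, where $\zeta_{i}$ is independent of the family of those outside a set $\mathcal N_{i}\ni i$. Then
\[
|\Pp\{N=0\}-e^{-\E N}|\le\sum_{i}\sum_{i'\in\mathcal N_{i}}\E\zeta_{i}\,\E\zeta_{i'}+\sum_{i}\sum_{i'\in\mathcal N_{i}\setminus\{i\}}\E(\zeta_{i}\zeta_{i'}).
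\]
\end{description}

The next lemma uses the stopping argument of Hoffmann-J\o rgensen (1974) \cite{HJ}.

\begin{Lemma}\label{lem:stop}
Let $M=\|\sum_i\xi_{i}v_{i}\|$, with $v_i$ in an $L_2$ space and $\sum\|v_{i}\|^{2}\le1$. For $t\ge0$ and $r\ge2$,
\[
\E^{*}(M-t-2)_{+}^{r}\le C_{r}\E^{*}(M-t)_{+}^{2}.
\]
\end{Lemma}

\begin{proof}
Let $\theta$ be the first $m$ with $\|\sum_{i\le m}\xi_{i}v_{i}\|>t+1$. The sequence $(\|\sum_{i\le m}\xi_{i}v_{i}\|-t)_{+}^{2}$ is a submartingale, so Doob's inequality gives $\Pp^{*}\{\theta\le n\}\le\E^{*}(M-t)_{+}^{2}$. If no such $m$ exists, then $M\le t+1$. On $\{\theta=m\}$ we have $M\le t+2+\|\sum_{i>m}\xi_{i}v_{i}\|$. The last norm is independent of $\{\theta=m\}$, and its $r$th moment is at most $C_{r}$ by (F1). Summing over $m$ gives the claim.
\end{proof}

\subsection*{Lemma \ref{lem:H}}

It suffices to show that $\psi(ta,tb)\asymp t\rho(t)(a-b)^{2}$, uniformly in $t>0$, $a\in[0,1]$ and $b\in[\eta,1-\eta]$. By (\ref{psi}),
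\[
\psi(ta,tb)=\frac tk\int_{\min(a,b)}^{\max(a,b)}|(a/s)^{k}-1|\,\rho(ts)\,ds.
\]
If $a\ge\eta/2$, then $\rho(ts)\asymp\rho(t)$ and $|(a/s)^{k}-1|\asymp|a-s|$ over the range of integration, and the claim follows. If $a<\eta/2$, then $|a-b|\asymp1$. In that case the integrand is at most $c_\rho\rho(t)$, and it is at least $c\rho(t)$ on $[3\eta/4,\eta]$. This completes the proof.

\subsection*{Lemma \ref{lem:dec}}

All expectations in this proof are under $\Pp^{*}$. Multiplying $\phi$ by a constant, we may assume $a_n=1$. Put
\[
W_{j}=\int_{Q_{j}}w,\qquad M_{j}^{2}=\int_{Q_{j}}\rho(S/\ell)D^{2}/S.
\]
Then $W_{j}\asymp M_{j}^{2}$ by (\ref{W}). Also $M_{j}$ has the form in Lemma \ref{lem:stop}, with $v_{i}=K_{i}\{\rho(S/\ell)/S\}^{1/2}\in L_{2}(Q_{j})$. Hence $\E W_{j}^{2}\le C$ by (F1).

\emph{Step 1: the decomposition.} Expand $W$ in the orthonormal basis $\prod_{i\in\mathcal I}(\xi_{i}/\sqrt{pq})$, $\mathcal I\subset\{1,\ldots,n\}$. Let $\sum b_{i}\xi_{i}$ be the part with $\#\mathcal I=1$, and let $R$ be the part with $\#\mathcal I\ge2$. The variable $L_{j}=\sum_{i\in G_{j}}b_{i}\xi_{i}$ is an orthogonal projection of $\sum_{|j'-j|\le1}W_{j'}$, so $\sum_{i\in G_{j}}b_{i}^{2}\le C$.

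As in the martingale method of Penrose \& Yukich (2001) \cite{PY}, order the cells lexicographically. Let $U_{j}$ be the sum of the terms of $R$ for which $G_{j}$ is the last group meeting $\mathcal I$. The orthogonality assertions are then clear. Let $\mathcal D_{j}$ denote conditional expectation given the groups up to and including $G_{j}$, minus that given the groups before $G_{j}$. Then
\begin{align}\label{Uj}
U_{j}=\mathcal D_{j}R=\sum_{|j'-j|\le1}\mathcal D_{j}W_{j'}-L_{j}.
\end{align}
So $U_{j}$ depends only on the labels in $G_{j}^{2}$, and $\E U_{j}^{2}\le C$. It remains to prove $\sum\E U_j^4\le C\E R^2$.

\emph{Step 2: large local values force variance.} Let $R_{j}$ be the conditional expectation of $R$ given the labels in $G_{j}^{1}$, and let $\delta_{j}=\E R_{j}^{2}$. A nonempty set $\mathcal I$ is contained in at most $3^{d}$ of the sets $G_{j}^{1}$. Therefore
\begin{align}\label{delta}
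\sum_{j}\delta_{j}\le3^{d}\,\E R^{2}.
\end{align}
Put $\Lambda_{j}=\sum_{i\in G_{j}^{1}}b_{i}\xi_{i}$. Every $W_{j'}$ is nonnegative, and $W_j$ is determined by the labels in $G_j^1$. Hence
\[
R_{j}=\sum_{|j'-j|\le2}\big\{\E(W_{j'}\mid X_{i},\,i\in G_{j}^{1})-\E W_{j'}\big\}-\Lambda_{j}\ \ge\ W_{j}-\Lambda_{j}-C_{1}.
\]
It follows that
\[
\E(-\Lambda_{j}-C_{1})_{+}^{2}\le\E(W_{j}-\Lambda_{j}-C_{1})_{+}^{2}\le\delta_{j}.
\]
The variable $-\eta\xi_{i}$ is centred and lies in $[-p,q]$, while $\xi_{i}$ is centred and takes only the endpoints. So $\E g(-\eta\xi_{i})\le\E g(\xi_{i})$ for every convex $g$. Applying this one coordinate at a time gives $\E(\eta\Lambda_{j}-C_{1})_{+}^{2}\le\delta_{j}$. With $C_{2}=C_{1}/\eta$, we thus have $\E(|\Lambda_{j}|-C_{2})_{+}^{2}\le C\delta_{j}$.

Since $L_{j}$ is a conditional expectation of $\Lambda_{j}$, Jensen's inequality gives the same bound for $L_{j}$. Further,
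\[
(W_{j}-C_{1}-C_{2})_{+}\le(W_{j}-\Lambda_{j}-C_{1})_{+}+(\Lambda_{j}-C_{2})_{+},\qquad M_{j}\le C(1+W_{j}).
\]
Hence, for a constant $C_{3}$,
\[
\E(M_{j}-C_{3})_{+}^{2}+\E(|L_{j}|-C_{3})_{+}^{2}\le C\delta_{j}.
\]

\emph{Step 3: fourth moments.} Apply Lemma \ref{lem:stop} to $M_{j}$ with $r=8$, and to a constant multiple of $|L_{j}|$ with $r=4$. As $W_j\le CM_j^2$, we obtain $W_{j}+|L_{j}|\le C+\Theta_{j}$, where $\Theta_{j}\ge0$ and $\E\Theta_{j}^{4}\le C\delta_{j}$. Conditional expectations are positive and contract $L_4$. So (\ref{Uj}) gives
\[
|U_{j}|\le C_{4}+\Theta_{j}',\qquad \Theta_j'\ge0,\qquad \E(\Theta_{j}')^{4}\le C\sum_{|j'-j|\le1}\delta_{j'}.
\]
Separating the cases $|U_{j}|\le2C_{4}$ and $|U_{j}|>2C_{4}$, we get $U_{j}^{4}\le4C_{4}^{2}U_{j}^{2}+16(\Theta_{j}')^{4}$. Take expectations, sum over $j$, and use (\ref{delta}) and $\E R^{2}=\sum\E U_{j}^{2}$. This completes the proof.

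\subsection*{Theorem \ref{thm:perm}}

We pass from $\Pp^{*}$ to $\Pp^{\circ}$ by conditioning, in the spirit of Holst (1979) \cite{Holst}. The idea of setting aside a small part of the sample to smooth the conditioning comes from Beirlant \& Mason (1995) \cite{BM}; see also \cite{GMZ}.

Let $\bar b=n^{-1}\sum b_{i}$, $V_{j}=U_{j}/\tau_n$, $c_{i}=(b_{i}-\bar b)/\tau_n$ and $T=\sum V_{j}+\sum c_{i}\xi_{i}$. Under $\Pp^{\circ}$ we have $T=(W-\E^{*}W)/\tau_n$. The minimum defining $\tau_n$ is attained at $\bar b$. So Lemma \ref{lem:dec} gives
\[
\sum\E^{*}V_{j}^{2}+pq\sum c_{i}^{2}=1,\qquad\sum c_{i}=0,\qquad\sum\E^{*}V_{j}^{4}\to0,\qquad\max|c_{i}|\to0.
\]
It suffices to prove that $T\law\mathcal N(0,1)$ under $\Pp^{\circ}$ and that $\E^{\circ}T^{4}$ is bounded.

\emph{Step 1: moments under $\Pp^\circ$.} For an index set $\mathcal I$, the density of $(X_{i})_{i\in\mathcal I}$ under $\Pp^{\circ}$ with respect to its law under $\Pp^{*}$ is
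\begin{align}\label{dens}
\frac{\Pp^{*}\{\sum_{i\notin\mathcal I}\xi_{i}=-s\}}{\Pp^{*}\{\sum_{i=1}^n\xi_{i}=0\}},\quad\mbox{evaluated at } s=\sum_{i\in\mathcal I}\xi_{i}.
\end{align}
The de Moivre--Laplace local limit theorem holds uniformly in $p\in[\eta,1-\eta]$. It shows that (\ref{dens}) is at most $C$ if $\#\mathcal I\le2n/3$.

Take any set $J$ of cells and split it into $5^{d}$ residue classes modulo $5$. Within a class the sets $G_{j}^{2}$ are disjoint, and their sizes are uniformly $o(n)$. So for large $n$ each class splits into two parts, each involving at most $2n/3$ labels. Within a part the $V_{j}$ are independent under $\Pp^{*}$. The density bound and Minkowski's inequality give the first of the bounds
\begin{align}\label{mom}
\E^{\circ}\Big(\sum_{j\in J}V_{j}\Big)^{4}\le C\Big(\sum_{j\in J}\E^{*}V_{j}^{2}\Big)^{2}+C\sum_{j}\E^{*}V_{j}^{4},\qquad
\E^{\circ}\Big(\sum_{i\in\mathcal I}c_{i}\xi_{i}\Big)^{4}\le C\Big(\sum_{i\in\mathcal I}c_{i}^{2}\Big)^{2}.
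\end{align}
The second follows for any $\mathcal I$ by splitting it into halves. In particular, $\E^{\circ}T^{4}$ is bounded.

\emph{Step 2: a reserved set.} Fix an integer $r\ge2$. As $N_{\max}=o(n)$, the cells can be divided into $r$ classes, each holding $n/r+o(n)$ points. For a given class, let $\mathcal R$ be the set of indices of its points, and let $J=\{j:G_{j}^{2}\cap\mathcal R\ne\emptyset\}$. Each $j$ belongs to $J$ for at most $5^{d}$ classes. So we can choose a class with
\[
\sum_{j\in J}\E^{*}V_{j}^{2}+pq\sum_{i\in\mathcal R}c_{i}^{2}\le5^{d}/r.
\]
Put
\[
T'=\sum_{j\notin J}V_{j}+\sum_{i\notin\mathcal R}c_{i}\xi_{i},\qquad Z'=(npq)^{-1/2}\sum_{i\notin\mathcal R}\xi_{i},\qquad Z=(npq)^{-1/2}\sum_{i=1}^n\xi_i.
\]
Neither $T'$ nor $Z'$ depends on the labels in $\mathcal R$. We have $\Var^{*}(T-T')=1-\Var^{*}T'\le5^{d}/r$. Since $\Cov^{*}(T,Z)=0$, we also have $\Cov^{*}(T',Z')^{2}=\Cov^*(T-T',Z)^2\le5^{d}/r$. By (\ref{mom}), $\limsup_{n}\E^{\circ}|T-T'|\le Cr^{-1/2}$.

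\emph{Step 3: a joint limit under $\Pp^{*}$.} Pass to a subsequence along which $\Var^{*}T'\to v$ and $\Cov^{*}(T',Z')\to\chi$. We claim that $(T',Z')$ converges under $\Pp^*$ to a centred normal vector $(T_{\infty},Z_{\infty})$ with variances $v$ and $1-1/r$ and covariance $\chi$.

A fixed linear combination of $T'$ and $Z'$ has the form $t\sum_{j\notin J}V_{j}+\sum e_{i}\xi_{i}$, with $\sum e_{i}^{2}\le C$ and $\max|e_{i}|\to0$. We may assume that its limiting variance is positive. Let $\epsilon_{n}=n^{-1}+\max_{j}(\E^{*}V_{j}^{2})^{1/2}$, which tends to zero. Call a cell large if the sum of $e_{i}^{2}$ over its group exceeds $\epsilon_{n}$. There are at most $C/\epsilon_{n}$ large cells. Delete every $V_{j}$ with $j$ within distance $2$ of a large cell. The deleted sum has variance at most $C\epsilon_{n}$.

As summands take the remaining $tV_{j}$, the sums $\sum_{i\in G_{j}}e_{i}\xi_{i}$ for cells that are not large, and the single terms $e_{i}\xi_{i}$ in large cells. Each single term is independent of all other summands, so the dependency graph has bounded degree. The variances have a bounded sum. The fourth moments sum to at most $C(\sum\E^{*}V_{j}^{4}+\epsilon_{n}+\max e_{i}^{2})\to0$. By the Cauchy--Schwarz inequality, the sum of the third absolute moments also tends to zero. The claim follows from (F2).

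\emph{Step 4: conditioning.} Take $\mathcal I$ to be the complement of $\mathcal R$. By the local limit theorem, (\ref{dens}) equals $\sqrt r\exp\{-r(Z')^{2}/2\}+o(1)$, uniformly in the labels. Hence
\[
\E^{\circ}e^{\mathrm{i}tT'}\longrightarrow\E\big[e^{\mathrm{i}tT_{\infty}}\sqrt r\,e^{-rZ_{\infty}^{2}/2}\big]=e^{-t^{2}(v-\chi^{2})/2}.
\]
The equality holds because the middle term is the characteristic function of $T_{\infty}$ given $Z_{\infty}+Z''=0$, for an independent $Z''\sim\mathcal N(0,1/r)$. Every subsequence has a further subsequence of this kind. With Step 2, we obtain
\[
\limsup_{n}|\E^{\circ}e^{\mathrm{i}tT}-e^{-t^{2}/2}|\le C(|t|+t^{2})r^{-1/2}.
\]
Letting $r\to\infty$ completes the proof.

\subsection*{Lemma \ref{lem:low}}

Suppose that, under $\Pp^*$, the nonzero variables $\zeta_{j}$ are centred, mutually orthogonal and orthogonal to every $\xi_{i}$. Bessel's inequality gives
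\begin{align}\label{bessel}
\tau_n^{2}\ge\sum_{j}\{\E^{*}(W\zeta_{j})\}^{2}/\E^{*}\zeta_{j}^{2}.
\end{align}
We shall take $\zeta_{j}$ to be a function of the labels in $G_{j}$. Then the $\zeta_j$ are independent, and only $u\in Q_{j}^{1}$ contributes to $\E^{*}(W\zeta_{j})=\int\E^*(w(u)\zeta_j)du$.

(a) We use a two-sided form of the Chapman--Robbins (1951) \cite{ChR} argument. Let $\theta>0$ be a constant to be chosen, $N_{*}=\lceil\theta^{2}/\eta^{2}\rceil$ and $t=\theta N_{j}^{-1/2}\le\eta$. Define
\[
g_{j}=\frac12\prod_{i\in G_{j}}\Big(1+\frac{t\xi_{i}}{pq}\Big)+\frac12\prod_{i\in G_{j}}\Big(1-\frac{t\xi_{i}}{pq}\Big),\qquad\zeta_{j}=g_{j}-1.
\]
Thus $g_{j}$ is the density of the equal mixture of the laws under which the labels in $G_{j}$ have means $p\pm t$. The variable $\zeta_{j}$ has no constant or linear part, and $\E^{*}\zeta_{j}^{2}\le(1+t^{2}/pq)^{N_{j}}\le e^{\theta^{2}/\eta^{2}}$.

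On $Q_{j}^{1}$ we have $S\le M\|K\|_{\infty}N_{j}$. By (\ref{W}) and (B1), $\int_{Q_{j}^{1}}\E^{*}w\le C\rho(N_{j}/\ell)$. Next put $S_{j}=\sum_{i\in G_{j}}K_{i}$. Since $\int_{Q_{j}^{1}}S_{j}=N_{j}$ and $S_{j}\le\|K\|_{\infty}N_{j}$, we have $S_{j}\ge3^{-d}N_{j}/2$ on a set of measure at least $1/(2\|K\|_{\infty})$. On that set $S\asymp N_{j}$. Under the two components of the mixture, $D$ has means $\pm tS_{j}$, so $\E^{*}(D^{2}g_{j})\ge t^{2}S_{j}^{2}$. Using (\ref{W}), (B1) and $wg_{j}\ge0$, we get
\[
\E^{*}(W\zeta_{j})\ge(c\theta^{2}-C)\rho(N_{j}/\ell),
\]
where $c,C$ depend on $M$ but not on $\theta$. Choose $\theta$ with $c\theta^{2}-C\ge1$ and apply (\ref{bessel}).

(b) For a cell counted by $\Pi_n$, take $\zeta_{j}=\xi_{i}\xi_{i'}$. On $Q_j^1$ we have $S=K_{i}+K_{i'}$. Since $\psi$ is homogeneous of degree $1+\alpha$,
\begin{gather*}
\E^{*}(W\zeta_{j})=(pq)^{2}\ell^{-\alpha}\int_{Q_{j}^{1}}S^{1+\alpha}J_{p}(K_{i}/S)\,du,\\
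J_{p}(\theta):=\sum_{x=0}^{1}\{\psi(1,p_{x})+\psi(0,p_{x})-\psi(\theta,p_{x})-\psi(1-\theta,p_{x})\}.
\end{gather*}
Clearly $J_{p}(0)=J_{p}(1)=0$. We claim that $J_{p}(\theta)>0$ for $0<\theta<1$.

If $A<1$, then $B>0$. Up to a term free of $a$, $\psi(a,b)$ equals $a^{1+\alpha}/B-(1+\alpha)a^{A}b^{B}/(AB)$. This is strictly convex in $a$, which proves the claim. If $A\ge1$, then (\ref{psi}) gives
\[
\frac{\partial J_{p}(\theta)}{\partial p}=-\frac{1+\alpha}{A}\{1-\theta^{A}-(1-\theta)^{A}\}(p^{\alpha-A}-q^{\alpha-A}).
\]
The expression in braces is nonnegative and $\alpha\le A$, so $J_{p}(\theta)\ge J_{1/2}(\theta)$. Finally, $J_{1/2}(\theta)>0$ because $\psi(\cdot,1/2)$ is strictly decreasing on $[0,1/2]$ and strictly increasing on $[1/2,1]$.

By continuity, $J_{p}(\theta)\ge c$ for $p\in[\eta,1-\eta]$ and $\theta\in[1/3,2/3]$. Choose $\delta$ such that $\int|K(z+v)-K(z)|dz\le1/3$ for $|v|\le\delta$. Where $K_{i}/S\notin[1/3,2/3]$, we have $S\le3|K_{i}-K_{i'}|$, so the integral of $S$ over that part of $Q_j^1$ is at most $1$. Over the rest it is at least $1$, and by H\"older's inequality the integral of $S^{1+\alpha}$ there is at least $3^{-d\alpha}$. Thus $\E^{*}(W\zeta_{j})\ge c\ell^{-\alpha}$, and (\ref{bessel}) completes the proof.

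\subsection*{Theorem \ref{thm:main}}

By Theorem \ref{thm:perm} and the subsequence criterion for convergence in probability, it suffices to prove $N_{\max}/n\prob0$ and $a_n/\tau_n\prob0$. We may assume that $\ell\to\ell_{\infty}\in[0,\infty]$. Let $\pi_{j}=\Pp\{z_{1}\in Q_{j}\}$ and $\pi_{\max}=\max_j\pi_{j}$.

\emph{Upper bounds.} Since $S\le3^{d}\|K\|_{\infty}N_{\max}$, (B1) gives $a_n\le C\rho(N_{\max}/\ell)$. If $\int f^{r}<\infty$ with $r\ge1$, then H\"older's inequality and absolute continuity of the integral give $\pi_{\max}=o(h^{d(1-1/r)})$. For an integer $m\ge1$,
\[
\Pp\{N_{\max}>m\}\le\sum_{j}\frac{(n\pi_{j})^{m+1}}{(m+1)!}\le n\Big(\frac{en\pi_{\max}}m\Big)^{m}.
\]
So, with probability at least $1-1/n$,
\begin{align}\label{Nmax}
N_{\max}\le e^{2}n\pi_{\max}+2\log n+1.
\end{align}
Taking $r=1$ shows that $N_{\max}/n\prob0$ for every density. If $\int f^{2}<\infty$, then also
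\begin{align}\label{cube}
\sum_j(n\pi_{j})^{2}\le n^{2}h^{d}\int f^{2},\qquad \sum_j(n\pi_{j})^{3}=o\big((n^{2}h^{d})^{3/2}\big).
\end{align}

\emph{Cells in the bulk.} The function obtained by averaging $f$ over each cube $hQ_{j}$ converges to $f$ in $L_{1}$. So there is $c_{0}>0$ such that, for small $h$, at least $ch^{-d}$ cells have $\pi_{j}\ge c_{0}h^{d}$. At most $5^{d}/(C_{0}h^{d})$ cells have $\Pp\{z_{1}\in Q_{j}^{2}\}>C_{0}h^{d}$. Take $C_{0}$ large and keep a suitable residue class modulo $5$. We obtain a set $\mathcal J$ of at least $ch^{-d}$ cells such that the blocks $Q_{j}^{2}$ are disjoint and
\[
\pi_{j}\ge c_{0}h^{d},\qquad\Pp\{z_{1}\in Q_{j}^{2}\}\le C_{0}h^{d}\qquad(j\in\mathcal J).
\]
Let $E_{j}$ be an event determined by the points in $Q_{j}^{2}$, and let $\Sigma=\sum_{j\in\mathcal J}\mathbf 1(E_{j})$. By (F3) and the Cauchy--Schwarz inequality, $\Var\Sigma\le3\E\Sigma$. Hence
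\begin{align}\label{count}
\Sigma/\E\Sigma\prob1\quad\mbox{whenever }\E\Sigma\to\infty.
\end{align}

\emph{Case (i).} If $\ell_{\infty}=\infty$, take $M=4C_{0}/c_{0}$ and $E_{j}=\{N_{j}\ge c_{0}\ell/2,\ \#G_{j}^{2}\le2C_{0}\ell\}$. Then $\Pp(E_{j})\to1$ uniformly, by Chebyshev's inequality. If $0<\ell_{\infty}<\infty$, take $M=1$ and $E_{j}=\{N_{j}=\#G_{j}^{2}=N_{*}\}$. Then
\[
\Pp(E_{j})\ge\binom n{N_{*}}(c_{0}h^{d})^{N_{*}}(1-C_{0}h^{d})^{n}\ge c.
\]
In both cases $\rho(N_{j}/\ell)\ge c$ on $E_{j}$. By Lemma \ref{lem:low}(a) and (\ref{count}), $\tau_n^{2}\ge ch^{-d}$ with probability tending to one.

Let $r=\max\{1,2\kappa\}$. Since $\log n=\log\ell+d\log(1/h)$, (\ref{Nmax}) gives $N_{\max}/\ell=o_{\Pp}(h^{-d/r})$. Therefore $a_n^{2}\le C\{1+(N_{\max}/\ell)^{2\kappa}\}=o_{\Pp}(h^{-d})$, as required.

\emph{Case (ii).} If $\ell_{\infty}>0$, case (i) applies with $\kappa=\alpha\le1$. So let $\ell\to0$, and let $E_{j}$ be the event that cell $j$ is counted by $\Pi_n$. For $j\in\mathcal J$, some subcube of $Q_{j}$ with side at most $\delta$ has probability at least $ch^{d}$. Thus
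\[
\Pp(E_{j})\ge\binom n2(ch^{d})^{2}(1-C_{0}h^{d})^{n}\ge c\ell^{2},\qquad \E\Sigma\ge cn^{2}h^{d}\to\infty.
\]
By Lemma \ref{lem:low}(b) and (\ref{count}), $a_n^{2}/\tau_n^{2}\le CN_{\max}^{2\alpha}/(n^{2}h^{d})$ with probability tending to one. This settles $\alpha=0$. If $\int f^{2}<\infty$, counting ordered triples in a common cell gives $\E(N_{\max}-2)_{+}^{3}\le\sum(n\pi_{j})^{3}$. By (\ref{cube}), $N_{\max}^{2}=o_{\Pp}(n^{2}h^{d})$, which settles $0<\alpha\le1$.

\emph{Case (iii).} Here $n\pi_{\max}\le C\ell$ and $\log n\le C\ell$. By (\ref{Nmax}), there is a constant $t_{0}\ge1$ with
\begin{align}\label{trunc}
\Pp\Big\{\sup_y\hf(y)\le t_{0}\Big\}\to1.
\end{align}
On this event, by (\ref{psi}), changing $\rho$ on $(t_{0},\infty)$ does not change $\hI$ for any labelling. The function $\rho(\min\{t,t_{0}\})$ satisfies (B1), so case (i) applies.

\emph{The converse.} Let $N$ count the pairs $\{i,i'\}$ with $|z_{i}-z_{i'}|\le2$, and let $\theta(z)=\Pp\{|z_{1}-z|\le2\}$. For $z\in Q_j$ we have $\theta(z)\le\sum_{|j'-j|\le2}\pi_{j'}$. By (\ref{cube}), along the subsequence,
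\[
\E N\le n^{2}\E\theta(z_{1})\le C\sum(n\pi_{j})^{2}\le C,\qquad n^{3}\E\theta(z_{1})^{2}\le C\sum(n\pi_{j})^{3}\to0.
\]
Apply (F4), calling two pairs neighbours if they share an index. Its error bound is at most $Cn^{3}\E\theta(z_{1})^{2}$, so $\liminf\Pp\{N=0\}>0$. If $N=0$, the functions $K_{i}$ have disjoint supports. Each observation then contributes to $\hI$ an amount which does not depend on its position. So $\hI$ is determined by $n_{0},n_{1}$ and $h$, and $\widehat T=0$. Atoms of mass bounded away from zero rule out a normal limit. This completes the proof.

\subsection*{Theorem \ref{thm:det}}

The proof of Theorem \ref{thm:main}(i) shows that the hypotheses of Theorem \ref{thm:perm} hold in probability. It therefore suffices to prove
\begin{align}\label{two}
h^{d}\tau_n^{2}-\sigma_{\phi}^{2}\prob0,\qquad h^{d}\Var(\E^{*}W)\to0.
\end{align}
We may assume that $p$ converges. Write $u=y/h$. Let $N(u)$ be the number of indices with $|z_{i}-u|\le1$, and let $\zeta(u)$ be the sum of their $\xi_{i}$ divided by $N(u)^{1/2}$. We have $\tau_n^{2}=\Var^{*}W-\Cov^{*}(W,\sum\xi_{i})^{2}/(npq)$, and
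\begin{align}
h^{d}\Var^{*}W&=\int\!\!\int_{|v|\le2}\Cov^{*}\big(w(u),w(u+v)\big)\,dv\,dy,\label{i1}\\
\frac{h^{d}}n\Cov^{*}\Big(W,\sum\xi_{i}\Big)^{2}&\le2^{d}\int\Cov^{*}\big(w(u),\zeta(u)\big)^{2}dy,\label{i2}\\
h^{d}\Var(\E^{*}W)&\le C\int\Var\big(\E^{*}w(u)\big)\,dy.\label{i3}
\end{align}
The bound (\ref{i2}) uses the Cauchy--Schwarz inequality and $\int N(u)du=2^{d}n$. For (\ref{i3}), write the variance as a double integral of covariances. For arguments at distance at most $2$, bound the covariance by the average of the variances. For the others use (F3), the Cauchy--Schwarz inequality and $\int\Pp\{|z_{1}-u|\le1\}du=2^{d}$.

\emph{Domination.} By (\ref{W}) and (F1), $\E^{*}w(u)^{r}\le C_{r}\omega(u)^{r}$, and $\omega(u)\le C\rho(\hf(y))\mathbf 1\{\hf(y)>0\}$. By (B1) and (B5), $\rho(t)^{2}\le C(t^{2\gamma}+t^{2\kappa+1})$. Rosenthal's inequality gives $\E\hf^{\,r}\le C_{r}f_{h}$ for $r\ge1$. Also $\E\hf^{\,2\gamma}\le f_{h}^{2\gamma}$, by Jensen's inequality if $\gamma>0$ and trivially if $\gamma=0$. So all moments of $\omega(u)$ are uniformly bounded, and $\E\omega(u)^{2}\le Cf_{h}(y)^{2\gamma}$.

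The expected absolute integrand in (\ref{i1}) is thus at most $C\{f_{h}(y)^{2\gamma}+f_{h}(y+hv)^{2\gamma}\}$. In (\ref{i2}) and (\ref{i3}) it is at most $Cf_h(y)^{2\gamma}$. By (B5), these bounds converge in $L_{1}$ to multiples of $f^{2\gamma}$, which vanishes outside $\{f>0\}$.

\emph{Local limits.} Fix $v$ and a Lebesgue point $y$ of $f$ with $f(y)>0$. For every bounded $g$ with compact support, Chebyshev's inequality gives $\ell^{-1}\sum g(z_{i}-u)\prob f(y)\int g$. Put $Z(u)=D(u)/\{pqS(u)\}^{1/2}$. By Lindeberg's theorem, the $\Pp^{*}$-law of $(Z(u),Z(u+v),\zeta(u))$ converges in probability to a centred normal law. Its first two coordinates have variance $\int K^{2}$ and covariance $\int K(z)K(z+v)dz$.

By (\ref{psi}) and continuity of $\rho$, $H(t,s)/s^{2}\to\bar\rho(t)/(2pqt)$ as $s\to0$, locally uniformly in $t>0$ and $p$. So $w(u)-\frac12\bar\rho(f(y))Z(u)^{2}\to0$ in probability, and likewise at $u+v$. The moment bounds above now give
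\begin{gather*}
\Cov^{*}\big(w(u),w(u+v)\big)-\frac12\bar\rho(f(y))^{2}\Big(\int K(z)K(z+v)dz\Big)^{2}\to0,\\
\Cov^{*}\big(w(u),\zeta(u)\big)\to0,\qquad\E^{*}w(u)-\frac12\bar\rho(f(y))\int K^{2}\to0,
\end{gather*}
in probability and then in $L_{2}(\Pp)$. The second limit holds because third moments of a centred normal vector vanish. The generalized dominated convergence theorem, applied to (\ref{i1})--(\ref{i3}), proves (\ref{two}). This completes the proof.

\subsection*{Theorem \ref{thm:bias}}

In both cases $f$ is bounded, so (\ref{trunc}) allows us to modify the generator for large arguments. In (a), we make $\phi''$ eventually constant, keeping it positive and $C^{2}$. Then $\rho(t)\asymp t$, and (B1) and (B5) hold with $\gamma=1/2$. In (b), we make $\rho(t)=t^{\alpha}$ for large $t$, keeping it positive and $C^2$, so that its assumed bounds hold on $(0,\infty)$. Then (B1) holds. So does (B5) with $\gamma=\min\{\alpha,1/2\}$, because $f_{h}\le Cf$ and $2\gamma\ge\alpha$. By Theorem \ref{thm:det}, we may take $\mathcal B_{n}=\mu_{n}-\mu_{\phi}$, with $\mu_n$ computed for the modified generator.

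From now on $\E$ averages over both the points and independent Bernoulli$(p)$ labels. At a given $y$, put $\varepsilon=\hf-f_{h}$, $v_{x}=\hf(x,y)-p_{x}\hf(y)$ and $g_{r}=\int K(z)^{r}f(y+hz)dz$. Then $\mu_{n}=\ell\int\E H(\hf,v_{1})dy$ and $g_r\le Cf_h$. Both $\varepsilon$ and $v_x$ are sums of $n$ independent centred terms, and direct calculation gives
\begin{align}\label{moments}
\begin{aligned}
\E v_{x}^{2}&=\ell^{-1}pq\,g_{2},&\E\varepsilon v_{x}^{2}&=\ell^{-2}pq(g_{3}-hf_{h}g_{2}),\\
\E v_{x}^{3}&=\ell^{-2}pq(1-2p_{x})g_{3},\qquad&\E\varepsilon^{2}v_{x}^{2}&=\ell^{-2}\{pq\,g_{2}^{2}+o(f_{h})\},\\
\E\varepsilon v_{x}^{3}&=O(\ell^{-3}f_{h}),&\E v_{x}^{4}&=\ell^{-2}\{3(pq)^{2}g_{2}^{2}+o(f_{h})\},
\end{aligned}
\end{align}
uniformly in $y$. For $r\ge2$, Rosenthal's inequality gives
\begin{align}\label{ros}
\E|\varepsilon|^{r}+\E|v_{x}|^{r}\le C_r\ell^{-r}\{\ell f_{h}+(\ell f_{h})^{r/2}\}.
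\end{align}

(a) We have $\psi(b+v,b)=v^{2}\int_{0}^{1}(1-s)\phi''(b+sv)ds$. Expanding $\phi''$ about $p_{x}f_{h}$ gives
\[
\psi(p_x\hf+v_{x},p_x\hf)=\frac{\phi''}2v_{x}^{2}+\phi'''\Big(\frac{p_{x}\varepsilon v_{x}^{2}}2+\frac{v_{x}^{3}}6\Big)+\phi''''\Big(\frac{p_{x}^{2}\varepsilon^{2}v_{x}^{2}}4+\frac{p_{x}\varepsilon v_{x}^{3}}6+\frac{v_{x}^{4}}{24}\Big)+\mathcal E,
\]
with all derivatives evaluated at $p_{x}f_{h}$. The function $\phi''''$ is bounded and uniformly continuous. So for every $\theta>0$,
\[
|\mathcal E|\le\theta(\varepsilon^{4}+v_{x}^{4})+C_{\theta}(\varepsilon^{6}+v_{x}^{6}).
\]
By (\ref{ros}), $\int\E|\mathcal E|dy=o(\ell^{-2})$. The functions $f_h$ and $g_{r}$ are uniformly bounded and converge in $L_{1}$ to $f$ and $f\int K^{r}$. Inserting (\ref{moments}), we obtain
\[
\mu_{n}=\frac{pq}2\sum_{x=0}^1\int\phi''(p_{x}f_{h})g_{2}\,dy+\frac{b_{\phi}+o(1)}\ell.
\]
The integral equals $\iint K(z)^{2}f(y)\phi''(p_{x}f_{h}(y-hz))\,dy\,dz$. By H\"older continuity, $f_{h}(y-hz)-f(y)=o(h^{1/2})$ uniformly in $y$ and $|z|\le1$. Since $\phi''$ is Lipschitz, the first term of $\mu_n$ is $\mu_{\phi}+o(h^{1/2})$. This proves (a).

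(b) As $\log f$ is Lipschitz, $f_{h}=f(1+O(h))$ and $g_{2}=f(1+O(h))\int K^{2}$, uniformly in $y$. Put $t=\ell f(y)$. If $t<1$, then (\ref{W}) and $|D|\le S$ give
\[
\ell\,\E H(\hf,v_{1})\le C\ell^{-\alpha}\E S^{1+\alpha}\le C\ell^{-\alpha}\E(S+S^2)\le C\ell^{-\alpha}t.
\]
Now let $t\ge1$, and put $\epsilon_{1}=\varepsilon/f_{h}$ and $\epsilon_{2}=v_{1}/f_{h}$. Formula (\ref{psi}) can be written as
\[
\psi(b+v,b)=v^{2}\int_{0}^{1}\!\int_{s}^{1}(b+s'v)^{k-1}(b+sv)^{-k}\rho(b+sv)\,ds'\,ds.
\]
So $H(\hf,v_{1})/(f_{h}^{1+\alpha}\epsilon_{2}^{2})$ is a $C^{2}$ function of $(\epsilon_{1},\epsilon_{2})$ on $|\epsilon_{1}|+|\epsilon_{2}|\le\eta/4$. By the bounds on $\rho$, its derivatives up to order two are bounded uniformly in $f_{h}$. Hence, with bounded nonrandom coefficients $d_{1},d_{2}$,
\[
H(\hf,v_{1})=\frac{f_{h}\bar\rho(f_{h})}{2pq}\epsilon_{2}^{2}+f_{h}^{1+\alpha}\{d_{1}\epsilon_{1}\epsilon_{2}^{2}+d_{2}\epsilon_{2}^{3}+O(\epsilon_{1}^{4}+\epsilon_{2}^{4})\}.
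\]
This remains true for $|\epsilon_{1}|+|\epsilon_{2}|>\eta/4$, because $H(\hf,v_1)\le Cf_{h}^{1+\alpha}(1+|\epsilon_{1}|)^{2}$ by Lemma \ref{lem:H}. By (\ref{moments}) and (\ref{ros}), the expression in braces has expectation $O(t^{-2})$. Therefore
\[
\ell\,\E H(\hf,v_{1})=\frac{\bar\rho(f_{h})g_{2}}{2f_{h}}+O(f^{\alpha}/t)=\frac12\bar\rho(f)\int K^{2}+O(hf^{\alpha}+\ell^{-\alpha}t^{\alpha-1}).
\]
Integrate over the two regions and subtract $\mu_{\phi}$. This completes the proof.

\end{document}
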